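# The best constant in the planar embedding of BH into H¹, and the scale of the inf-convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the second order total variation $TV^2$ in the plane, defined with the Frobenius norm of the Hessian. We prove that
$$TV^2(v)^2\ \ge\ \pi(4+3\pi)\int_{\mathbb R^2}|\nabla v|^2\,dx$$
for every function $v$ with bounded Hessian that vanishes at infinity, without any assumption on its sign or level sets. The constant is optimal. Up to translation, dilation and multiplication by a constant there is exactly one extremal, and it is explicit. The proof splits $v$ into two nonnegative parts by means of the eikonal equation $|\nabla d|=|\nabla v|$. As an application, in the $\lambda TV$–$\mu TV^2$ image decomposition model with zero-gradient boundary condition, the gradient of a nontrivial second order component occupies an area of at least $\pi(4+3\pi)(\mu/\lambda)^2$, whatever the data.

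**Keywords** Second order total variation · sharp Sobolev inequality · eikonal equation · image decomposition · inf-convolution

**Mathematics Subject Classification** 46E35 · 26D10 · 49Q20 · 68U10

## 1 Introduction

Much of what is known about the Rudin–Osher–Fatemi model [19] comes from the sharp inequality $TV(u)^2\ge4\pi\|u\|_{L^2}^2$ in the plane [14]. Its extremals are the characteristic functions of discs, and it tells which objects are too small to survive in the cartoon component [18].

Second order models add a smooth component $v$, penalized by the total variation $TV^2(v)$ of its gradient. The inf-convolution model of Chambolle and Lions [9] was analyzed as a multiscale decomposition tool by Bergounioux [5], in the space $BH$ of Demengel [13]. She observes that the ratio of the two weights selects a scale. In her analysis this ratio is compared with the constant of an inequality $TV(v)\le C_2\,TV^2(v)$, which is left unspecified. Behind it lies the critical embedding $BH\subset H^1$, that is, the inequality
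$$TV^2(v)^2\ \ge\ S\int_{\mathbb R^2}|\nabla v|^2dx .\tag{1.1}$$

Applying the first order inequality to $|\nabla v|$ gives (1.1) with $4\pi$. We know of no earlier determination of the best constant. Shafrir [20] and Shafrir and Spector [21] found sharp constants for higher order embeddings into $L^\infty$. There one may average over rotations, an operation that decreases the right-hand side of (1.1). Ambrosio, Brena and Conti [3] showed that the cone $(1-|x|)_+$ generates an extreme point of the unit ball of $TV^2$. It gives the quotient $16\pi$ in (1.1).

The main obstacle is that symmetrization does not control second derivatives, and that replacing $v$ by $|v|$ creates creases. For this reason Szegő [22] needed a sign assumption in the quadratic buckling problem, which has only recently been removed (see [10, 11] and the references therein). Radial symmetry cannot be taken for granted either: it may fail for weighted Hessian–gradient inequalities in the plane [12].

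Our purpose is to prove that the best constant in (1.1) is
$$S:=\pi(4+3\pi)\approx42.18,$$
and to find all the extremals. We introduce the distance $d$ to infinity in the degenerate metric $|\nabla v|\,|dx|$ and write
$$v=p-q,\qquad p=\tfrac12(d+v)\ge0,\qquad q=\tfrac12(d-v)\ge0 .$$
The level lines of $d$ give a lower bound for the variation of the length of $\nabla v$. Those of $p$ and $q$ give lower bounds for the variation of its direction. A pointwise inequality shows that these bounds can be added without loss.

Two ingredients are classical. The estimate on $d$ is a version of Fiala's method of parallel curves [15, 8], and comparison with the maximal solution of an eikonal equation is familiar in rearrangement theory [2]. As far as we know, the use of $p$ and $q$ and the pointwise inequality are new.

Section 2 sets the functional framework and describes the extremal. The inequality is proved in Section 3. Section 4 deals with uniqueness, the dual statement and the consequences for the decomposition model.

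## 2 Functional framework

### 2.1 The space $\dot{BH}$

Matrices carry the Frobenius product $\psi:H$ and the associated norm $|H|$. We denote by $\dot{BH}$ the space of continuous functions $v$ on $\mathbb R^2$ that tend to $0$ at infinity and whose distributional Hessian is a bounded measure. It contains $BH(\mathbb R^2)$, hence $W^{2,1}(\mathbb R^2)$ (see [13]). We set
$$TV^2(v)=|D^2v|(\mathbb R^2),\qquad E(v)=\int_{\mathbb R^2}|\nabla v|^2dx .$$
The density of the absolutely continuous part of $D^2v$ is written $\nabla^2v$, and $\eta_\delta$ is a standard radial mollifier.

**Lemma 1** *Let $v\in\dot{BH}$. Then $\nabla v\in L^2$. There are $v_k\in C_c^\infty(\mathbb R^2)$ such that $v_k\to v$ uniformly, $\nabla v_k\to\nabla v$ in $L^2$, $D^2v_k\to\nabla^2v$ a.e., and $TV^2(v_k)\to TV^2(v)$.*

*Proof.* By the Sobolev inequality in $BV$ ([4], Theorem 3.47), $\nabla v-m\in L^2$ for some constant vector $m$. As $v$ is bounded, the mean of $\nabla v$ on large discs tends to $0$, so $m=0$.

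Let $\chi_k=\chi(\cdot/k)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ on the unit disc. Then $\nabla(\chi_kv)\to\nabla v$ in $L^2$ and
$$TV^2(\chi_kv)\le TV^2(v)+C\|\nabla v\|_{L^2(|x|>k)}+C\sup_{|x|>k}|v| .$$
Take $v_k=\eta_{\delta_k}*(\chi_kv)$ with $\delta_k\to0$. Mollification does not increase $TV^2$, and lower semicontinuity gives the last assertion. □

### 2.2 The frame attached to level lines

Let $v$ be smooth and put $\rho=|\nabla v|$. We have $D^2v=0$ a.e. on $\{\rho=0\}$. On $\{\rho>0\}$ we write
$$n=\nabla v/\rho=(\cos\theta,\sin\theta),\qquad \tau=(-\sin\theta,\cos\theta).$$
The entries of $D^2v$ in this frame are $v_{nn}$, $v_{n\tau}$, $v_{\tau\tau}$, and
$$\nabla\rho=v_{nn}\,n+v_{n\tau}\,\tau,\qquad \rho\nabla\theta=v_{n\tau}\,n+v_{\tau\tau}\,\tau .\tag{2.1}$$
Integrands involving these quantities are set to zero on $\{\rho=0\}$. We write $X\wedge Y=\det(X,Y)$.

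If $\gamma$ is a Jordan curve contained in a regular level set, the theorem of turning tangents gives
$$\int_\gamma\frac{v_{\tau\tau}}{\rho}\,ds=\begin{cases}-2\pi&\text{if $\nabla v$ points to the inside of }\gamma,\\ +2\pi&\text{if it points to the outside.}\end{cases}\tag{2.2}$$

### 2.3 A radial profile

The map $\varphi\mapsto e^\varphi\sin\varphi$ increases from $0$ to $R_0^2=e^{3\pi/4}/\sqrt2$ on $[0,3\pi/4]$. Define
$$V(x)=1+\cos\Big(\varphi+\frac\pi4\Big)\quad\text{if } |x|^2=e^\varphi\sin\varphi,\ \ 0\le\varphi\le\frac{3\pi}4,\tag{2.3}$$
and $V(x)=0$ for $|x|\ge R_0$. The graph of $V$ has a smooth top and meets the plane along a crease.

**Proposition 1** *We have $V\in\dot{BH}$, $E(V)=S/4$ and $TV^2(V)=S/2$. Hence $TV^2(V)^2=S\,E(V)$.*

*Proof.* In the disc $|x|<R_0$, the area element for radial functions is $\pi e^\varphi(\sin\varphi+\cos\varphi)\,d\varphi$, and $\nabla V=-\sqrt2e^{-\varphi}x$. Thus
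$$E(V)=2\pi\int_0^{3\pi/4}\sin\varphi\,(\sin\varphi+\cos\varphi)\,d\varphi=\frac S4 .$$
The eigenvalues of the Hessian are $-\sqrt2e^{-\varphi}$ and $-\sqrt2e^{-\varphi}\frac{\cos\varphi-\sin\varphi}{\cos\varphi+\sin\varphi}$. Its norm is therefore $2e^{-\varphi}/(\sin\varphi+\cos\varphi)$, with integral $3\pi^2/2$. The crease contributes $2\pi\sqrt2e^{-3\pi/4}R_0^2=2\pi$. The sum is $S/2$. □

## 3 A sharp second order inequality

### 3.1 Presentation of the result

**Theorem 1** *Every $v\in\dot{BH}$ satisfies*
$$TV^2(v)^2\ \ge\ \pi(4+3\pi)\int_{\mathbb R^2}|\nabla v|^2dx ,$$
*and equality holds for $v=V$.*

The proof uses the following functions of $t\in[0,1]$, where $\kappa=1/\sqrt2$:
$$g(t)=1-(1+\kappa)t,\qquad c(t)=\sqrt{1-g(t)^2},$$
$$\Gamma(t)=c(t)-\kappa t,\qquad W(t)=\int_0^t\Gamma .$$
They come from the extremal: $g(t)$ and $-c(t)$ are the eigenvalues of $D^2V/|D^2V|$ on the level $V=(1+\kappa)t$.

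**Lemma 2**

*i. $\Gamma>0$ on $(0,1)$, and $\Gamma(0)=\Gamma(1)=0$.*

*ii. If $x,y\in[0,1]$ and $x+y\ge1$, then $W(x)+W(y)\ge W(1)$. Equality holds only for $\{x,y\}=\{0,1\}$.*

*iii. $\displaystyle\pi+2\pi W(1)=2\pi\int_0^1(g+c)\,dt=\frac{S}{4(1+\kappa)}$.*

*Proof.* The first point follows from
$$c(t)^2=\kappa^2t^2+2(1+\kappa)\,t(1-t).$$
This formula also gives $c(1-t)^2-c(t)^2=\kappa^2(1-2t)$, and $c(t)+c(1-t)>\kappa$ on $(0,1)$. Hence, for $0<t<1/2$,
$$\Gamma(t)-\Gamma(1-t)=\kappa(1-2t)\Big(1-\frac{\kappa}{c(t)+c(1-t)}\Big)>0 .$$
Integrating, $W(x)+W(1-x)>W(1)$ for $0<x\le1/2$, and by symmetry for $0<x<1$. As $W$ is strictly increasing, ii follows.

For iii, use $\int_0^1g=(1-\kappa)/2$ and
$$(1+\kappa)\int_0^1c=\int_{-\kappa}^1\sqrt{1-s^2}\,ds=\frac{3\pi}8+\frac14 .\qquad\square$$

### 3.2 The eikonal decomposition

From now until the end of Proposition 2, $v$ is a nonzero function in $C_c^\infty(\mathbb R^2)$. Its support lies in an open disc $B$ of centre $0$ and radius $R$.

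For $\varepsilon\ge0$ let $\sigma_\varepsilon=\sqrt{\rho^2+\varepsilon^2}$ and
$$d_\varepsilon(x)=\inf\Big\{\int_\gamma\sigma_\varepsilon\,ds\ \Big|\ \gamma\text{ is a Lipschitz path from $x$ to }\partial B\Big\},\qquad x\in\bar B .$$
Near $\partial B$ this equals $\varepsilon(R-|x|)$, and we extend $d_\varepsilon$ outside $B$ by that formula. We put $d=d_0$ and $h=\max d$.

The triangle inequality shows that $d_\varepsilon$ is Lipschitz with $|\nabla d_\varepsilon|\le\sigma_\varepsilon$. Every path from $x\in B$ to $\partial B$ crosses the small circles around $x$, so
$$\min_{|y-x|=r}d_\varepsilon(y)\le d_\varepsilon(x)-r\min_{|y-x|\le r}\sigma_\varepsilon(y).$$
Therefore $|\nabla d_\varepsilon|=\sigma_\varepsilon$ a.e.

As $\varepsilon\downarrow0$, $d_\varepsilon$ decreases to $d$ on $\bar B$, uniformly by Dini's theorem. The $L^2(B)$ norms of the gradients converge, so $\nabla d_\varepsilon\to\nabla d$ strongly in $L^2(B)$.

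Integrating $\nabla v$ along paths gives $d\ge|v|$, and in particular $h>0$. The functions
$$p=\tfrac12(d+v),\qquad q=\tfrac12(d-v)$$
are thus nonnegative, Lipschitz and compactly supported. Since $|\nabla d|=\rho$, we have a.e.
$$|\nabla p|\le\rho,\quad|\nabla q|\le\rho,\quad \nabla p\cdot\nabla v\ge0,\quad \nabla q\cdot\nabla v\le0 .\tag{3.1}$$
On $\{\rho>0\}$ we denote by $e$ the unit vector $\nabla d/\rho$.

### 3.3 Variation of the length and of the direction of the gradient

The first estimate exploits the fact that $d$, unlike $v$, has no basins.

**Lemma 3** *We have*
$$\int\Big(1-\frac dh\Big)\,e\cdot\nabla\rho\,dx\ \ge\ \frac{E(v)}h+\pi h .$$

*Proof.* Fix $\varepsilon>0$. Write $u=d_\varepsilon$, $\sigma=\sigma_\varepsilon$, $h_\varepsilon=\max u$ and $b(t)=1-t/h_\varepsilon$.

The distance to a closed set in a smooth complete Riemannian metric is locally semiconcave outside that set [17], and $u$ is smooth near $\partial B$. So, for small $\delta$, the function $f=\eta_\delta*u$ satisfies
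$$D^2f\le C\,I,\qquad 0\le b(f)\le2\qquad\text{on }\bar B,$$
with $C>0$ independent of $\delta$. On $\partial B$, $f$ equals a constant $t_\delta$, which tends to $0$. We use the frame of Section 2.2 for $f$, and let $\delta\to0$ in
$$\int_Bb(f)f_{nn}=\int_Bb(f)\Delta f-\int_Bb(f)f_{\tau\tau}.\tag{3.2}$$

*The left-hand side.* Almost everywhere, $\nabla f\to\nabla u\ne0$ and $D^2f\to\nabla^2u$. Approximate differentiation of $|\nabla u|^2=\sigma^2$ gives $\nabla^2u\,\nabla u=\sigma\nabla\sigma$ a.e. The integrand is bounded above, so Fatou's lemma yields
$$\limsup_{\delta\to0}\int_Bb(f)f_{nn}\le\int_Bb(u)\,\frac{\nabla u}{\sigma}\cdot\nabla\sigma .$$

*The Laplacian.* Integration by parts gives
$$\lim_{\delta\to0}\int_Bb(f)\Delta f=\frac1{h_\varepsilon}\int_B\sigma^2-2\pi R\varepsilon .$$

*The curvature term.* A regular level $t\ne t_\delta$ of $f$ in $B$ is a finite union of Jordan curves. If $t_\delta<t<\max f$, then $\nabla f$ points inward on any outermost one. Let $Y_\delta$ be the union, over all regular levels, of the curves on which $\nabla f$ points outward. Sard's theorem, the coarea formula, (2.2) and $f_{\tau\tau}\le C$ give
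$$-\int_Bb(f)f_{\tau\tau}\ge2\pi\int_{t_\delta}^{\max f}b(t)\,dt-2C|Y_\delta| .$$
The first term on the right tends to $\pi h_\varepsilon$. We claim that $|Y_\delta|\to0$.

Let $x\in B$ be a point of differentiability of $u$. Let $\gamma$ be a minimizing geodesic from $x$ to $\partial B$, parametrized by Euclidean arclength. Then $u(\gamma(s))\le u(x)-\varepsilon s$, so $\nabla u(x)\cdot\gamma'(0)<0$.

By semiconcavity, $\nabla u$ is continuous at $x$ relative to its domain of definition. Hence there is $s_0>0$ such that $f\circ\gamma$ is strictly decreasing on $[0,s_0]$ for all small $\delta$. By uniform convergence, $f(\gamma(s))<f(x)$ also holds for $s\ge s_0$ when $\delta$ is small.

If $x$ were on a curve of $Y_\delta$, such a path would enter the inside of that curve and could never cross it again. This is impossible since $\gamma$ reaches $\partial B$. So $x\notin Y_\delta$ for small $\delta$, and the claim follows by dominated convergence.

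From (3.2) we now obtain
$$\int_B\Big(1-\frac{d_\varepsilon}{h_\varepsilon}\Big)\frac{\nabla d_\varepsilon}{\sigma_\varepsilon}\cdot\nabla\sigma_\varepsilon\ \ge\ \frac1{h_\varepsilon}\int_B\sigma_\varepsilon^2+\pi h_\varepsilon-2\pi R\varepsilon .$$
The field $\nabla\sigma_\varepsilon=D^2v\,\nabla v/\sigma_\varepsilon$ is uniformly bounded, vanishes on $\{\rho=0\}$, and tends to $\nabla\rho$ elsewhere. Along a subsequence $\nabla d_\varepsilon\to\nabla d$ a.e. Dominated convergence ends the proof. □

The second estimate says that $\nabla v$ makes a full turn along the level lines of $p$ and of $q$. Put
$$J_p=-\nabla p\wedge\nabla\theta,\qquad J_q=-\nabla q\wedge\nabla\theta .$$

**Lemma 4** *If $h=1$, then*
$$\int\Gamma(p)(J_p)_+\,dx\ge2\pi W(\max p),\qquad \int\Gamma(q)(J_q)_+\,dx\ge2\pi W(\max q).$$

*Proof.* Changing $v$ into $-v$ exchanges $p$ and $q$ and preserves $\nabla\theta$. So we only treat $p$. Extend $\Gamma$ by zero outside $[0,1]$.

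Let $Z=\{\rho=0\}\cap\bar B$. We first check that the compact set $p(Z)$, which contains $0$, is negligible.

- The points of $Z$ where $D^2v\ne0$ lie on countably many smooth arcs. On such an arc $p$ is Lipschitz, and its derivative vanishes at the points of $Z$ because $|\nabla p|\le\rho$. The image of these points is thus negligible.
- At any other point $x\in Z$ we have $|p(y)-p(x)|\le C|y-x|^3$. Covering $\bar B$ by $O(r^{-2})$ squares of side $r$ shows that the image of these points has measure $O(r)$ for every small $r$.

Let $I$ be a compact subset of $(0,\max p)\setminus p(Z)$, and set $f=\eta_\delta*p+\sqrt\delta\,v$. For small $\delta$, the set $f^{-1}(I)$ lies in a fixed compact subset $K$ of $\{\rho>0\}$. By (3.1), and since $\nabla v$ is Lipschitz, we have for small $\delta$
$$\nabla f\cdot\nabla v\ge-C\delta+\sqrt\delta\,\rho^2>0\quad\text{on }K .$$

Every $t\in I$ is then a regular value of $f$, and $\{f=t\}$ contains an outermost Jordan curve. On this curve $\nabla f$ points inward, hence so does $\nabla v$. Therefore $\theta$ increases by $2\pi$ when the curve is run counterclockwise. The corresponding tangential derivative of $\theta$ is $-\nabla f\wedge\nabla\theta/|\nabla f|$. The coarea formula gives
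$$\int_K\Gamma(f)\,(-\nabla f\wedge\nabla\theta)_+\,dx\ge2\pi\int_I\Gamma .$$
Now $\nabla\theta$ is bounded on $K$ and $\nabla f\to\nabla p$ in $L^1$. We let $\delta\to0$, and then let $I$ exhaust $(0,\max p)$ in measure. □

### 3.4 A pointwise inequality

**Lemma 5** *If $h=1$, then almost everywhere*
$$|D^2v|\ \ge\ (1-d)\,e\cdot\nabla\rho-\kappa\,v\Delta v+\Gamma(p)(J_p)_++\Gamma(q)(J_q)_+ .\tag{3.3}$$

*Proof.* We may assume $\rho>0$. Write $e=\cos\xi\;n+\sin\xi\;\tau$. By (2.1),
$$e\cdot\nabla\rho=\cos\xi\,v_{nn}+\sin\xi\,v_{n\tau},$$
$$2J_p=\sin\xi\,v_{n\tau}-(1+\cos\xi)\,v_{\tau\tau},\qquad 2J_q=\sin\xi\,v_{n\tau}+(1-\cos\xi)\,v_{\tau\tau}.$$
Set $a=\kappa(q-p)$ and $b=1-p-q\ge0$. For suitable $\alpha\in\{0,\Gamma(p)\}$ and $\beta\in\{0,\Gamma(q)\}$, the right-hand side of (3.3) equals $\psi:D^2v$, where in the frame $(n,\tau)$
$$\psi=\begin{pmatrix}a+b\cos\xi&\frac12(b+w)\sin\xi\\[2pt] \frac12(b+w)\sin\xi&a+\frac12(\beta-\alpha)-w\cos\xi\end{pmatrix},\qquad w=\frac{\alpha+\beta}2 .\tag{3.4}$$
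We have to show that $|\psi|\le1$.

The quantity $|\psi|^2$ is a polynomial of degree at most two in $\cos\xi$. The coefficient of $\cos^2\xi$ is
$$b^2+w^2-\tfrac12(b+w)^2=\tfrac12(b-w)^2\ge0 .$$
By convexity it suffices to consider $\cos\xi=1$ and $\cos\xi=-1$. The respective values are
$$(b+a)^2+(a-\alpha)^2\qquad\text{and}\qquad(b-a)^2+(a+\beta)^2 .$$
Swapping $(p,\alpha)$ with $(q,\beta)$ exchanges them, so we only estimate the first.

If $\alpha=0$, the triangle inequality gives
$$|(b+a,a)|\le b+\sqrt2|a|=1-p-q+|p-q|\le1 .$$

If $\alpha=\Gamma(p)$, write $g=g(p)$ and $c=c(p)$. Then $(b+a,\,a-\alpha)=\big(g-(1-\kappa)q,\ \kappa q-c\big)$. Since $(1-\kappa)^2+\kappa^2=2(1-\kappa)$, the squared norm of this vector is
$$1-2q\big[\kappa c-(1-\kappa)(q-g)\big].$$
The bracket is nonnegative, because $q-g\le1-p-g=\kappa p\le c$ and $1-\kappa<\kappa$. □

### 3.5 Proof of the inequality

We obtain a slightly stronger statement, of Bonnesen type.

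**Proposition 2** *For every nonzero $v\in C_c^\infty(\mathbb R^2)$, with $h=\max d$,*
$$TV^2(v)\ \ge\ \frac{1+\kappa}{h}\,E(v)+\frac{S\,h}{4(1+\kappa)} .\tag{3.5}$$

*Proof.* Dividing $v$ by $h$, we may assume $h=1$. Integrate (3.3), and use Lemmas 3 and 4 together with $-\int v\Delta v=E(v)$. We get
$$TV^2(v)\ge(1+\kappa)E(v)+\pi+2\pi\big(W(\max p)+W(\max q)\big).\tag{3.6}$$
Since $p+q=d$, we have $\max p+\max q\ge1$. Points ii and iii of Lemma 2 give (3.5). □

*Proof of Theorem 1.* The right-hand side of (3.5) is at least $\sqrt{S\,E(v)}$ by the arithmetic–geometric mean inequality. Lemma 1 extends the result to $\dot{BH}$, and Proposition 1 gives equality for $V$. □

## 4 Properties of extremals and of the model

### 4.1 Uniqueness

We use three known results.

(a) *Reshetnyak's continuity theorem* ([4], Theorem 2.39). If vector measures converge weakly-$*$ and their total masses converge, then the integrals of any bounded continuous function of the point and the polar density, against the total variation measures, converge.

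(b) *Alberti's theorem* [1]. The polar density of the singular part of the derivative of a $BV$ map has rank one.

(c) *Level sets of $W^{2,1}$ functions in the plane* [7]. Almost every level set that stays in a compact part of the domain is a finite union of disjoint $C^1$ Jordan curves. Along them the function is differentiable, and its precisely represented gradient is continuous and nonzero.

In the situation of (c), apply the coarea formula for Sobolev functions [16] to a rapidly convergent sequence of mollifications. Their gradients and Hessians then converge in $L^1$ on almost every level curve. So $\nabla v$ is absolutely continuous along such a curve, with derivative $\nabla^2v\,\tau$.

**Theorem 2** *Equality holds in Theorem 1 if and only if $v(x)=m\,V\big((x-x_0)/\ell\big)$ for some $m\in\mathbb R$, $x_0\in\mathbb R^2$ and $\ell>0$.*

*Proof.* These functions give equality by invariance. Conversely, let $v\ne0$ be an extremal, and let $v_k$ be given by Lemma 1. We pass to subsequences freely.

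*Step 1: the sign.* By (3.5), $h_k$ converges to $2(1+\kappa)\sqrt{E(v)/S}$. After rescaling we may assume $h_k=1$. Then the gap in each inequality used in Proposition 2 tends to zero.

By (3.6) and Lemma 2 ii, changing $v$ into $-v$ if necessary, $\max q_k\to0$. Thus $p_k$ and $d_k$ converge uniformly to $v$, and $0\le v\le1=\max v$. Since $\|\nabla d_k\|_{L^2}=\|\nabla v_k\|_{L^2}$, we also have $\nabla d_k\to\nabla v$ in $L^2$ and a.e.

*Step 2: the Hessian.* For $t\in[0,1]$, let $\mathcal K_t$ be the compact set of all matrices (3.4) with $(p,q)=(t,0)$, in all orthonormal frames. Its support function $s_t(H)$ is continuous in $(t,H)$ and is at most $|H|$.

The right-hand side of (3.3) for $v_k$ is at most $s_v(D^2v_k)+o(1)|D^2v_k|$, and its integral tends to $TV^2(v)$. By (a), the polar density of $D^2v$ at $x$ belongs to $\mathcal K_{v(x)}$ for $|D^2v|$-almost every $x$.

Let $0<t<1$. If $\cos\xi=-1$, then $|\psi|^2=1-2(1-\kappa)t(1-t)$. If $\cos\xi=1$ and $\alpha=0$, then $|\psi|^2=1-2(1+\kappa)t(1-t)$. By convexity in $\cos\xi$, a matrix of $\mathcal K_t$ has norm one only when $\cos\xi=1$ and $\alpha=\Gamma(t)$. Its eigenvalues are then $g(t)$ and $-c(t)$, so it has rank two unless $t=t_0:=1/(1+\kappa)$.

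By (b), $v\in W^{2,1}_{loc}(G)$, where $G=\{0<v<1,\ v\ne t_0\}$.

The gap in (3.3) tends to zero a.e., and $\cos\xi_k\to1$ a.e. on $\{\nabla v\ne0\}$. Hence, a.e. on $G\cap\{\nabla v\ne0\}$,
$$v_{nn}=g(v)\,|\nabla^2v|,\qquad v_{n\tau}=0,\qquad v_{\tau\tau}=-c(v)\,|\nabla^2v| .\tag{4.1}$$
The gap in Lemma 4 also tends to zero, so Fatou's lemma gives
$$\int_G\Gamma(v)\,|v_{\tau\tau}|\,dx\le2\pi W(1).\tag{4.2}$$

*Step 3: the level lines are circles.* Each Jordan curve given by (c) has total absolute curvature at least $2\pi$. By (4.2) and the coarea formula, $\{v=t\}$ is a single curve for almost every $t\in(0,1)$. By (4.1) and (2.1), this curve is convex and $\rho$ equals a constant $f(t)>0$ on it. Call such levels good. It follows that all the sets $\{v\ge t\}$, $0<t<1$, are convex.

Let $J$ be either $(0,t_0)$ or $(t_0,1)$, and consider the rays issuing from a maximum point of $v$. On almost every ray, $\nabla v$ is locally absolutely continuous on the part where $v\in J$. There $v$ is $C^1$ and nonincreasing.

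By (4.1), $\rho$ is monotone on this part. It is positive at good levels, so it is locally bounded below. By convexity, the ray crosses the good levels at angles that are locally bounded below. So $\partial_rv$ stays locally away from zero at these crossings.

Now $v$ cannot be constant on an interval of this part, since an endpoint of a maximal such interval would be a limit of crossings. The crossings are therefore dense, and $\partial_rv<0$ throughout.

Consequently $f$ extends to a positive, locally absolutely continuous function on $J$, and
$$\rho=f(v),\qquad v_{nn}=\rho\,f'(v)\qquad\text{a.e. on }v^{-1}(J).$$
By (4.1), almost every curve $\{v=t\}$ has constant curvature $c(t)|f'(t)/g(t)|$. It is a circle, of radius $r(t)$ say.

For $t<t'$ in $J$, the coarea formula gives $\pi r(t)^2-\pi r(t')^2=\int_t^{t'}2\pi r/f$. Hence $r(t)-r(t')=\int_t^{t'}1/f$. Since $|\nabla v|=f(v)$, the distance between the two circles is at least this same integral. They are therefore concentric.

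*Step 4: reduction to a radial function.* By Step 3, $v_1=\min(v,t_0)$ and $v_2=(v-t_0)_+$ are each radial and nonincreasing about some centre.

Suppose the centres differ. The disc supporting $v_2$ is then strictly smaller than the disc $\{v_1=t_0\}$, and their boundaries share at most one point. Both $TV^2$ and $E$ are additive for $v_1+v_2$. Translating $v_2$ thus produces a radial extremal that is equal to $t_0$ on a ring.

It therefore suffices to show that a radial nonincreasing extremal of height $1$ is a dilation of $V/(1+\kappa)$, which has no such ring.

*Step 5: the radial case.* Let $y=-rv'(r)$. This function has bounded variation on $(0,\infty)$. It vanishes at both ends, because $\int y^2\,dr/r<\infty$.

The number $TV^2(v)/2\pi$ is the total mass of the $\mathbb R^2$-valued measure $(r\,dv',\,|v'|\,dr)$. Test this measure with the unit vector $(g(v),c(v))$ and integrate by parts:
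$$TV^2(v)\ge(1+\kappa)E(v)+2\pi\int_0^1(g+c)\,dt\ge\sqrt{S\,E(v)} .$$
Equality forces $c(v)\,r\,dv'=g(v)\,|v'|\,dr$. On $\{v>0\}$, where $c(v)>0$, this reads $dy=(g/c-1)(v)\,dv$.

Since $(g+c)'=(1+\kappa)(g/c-1)$ and $(g+c)(1)=0$, we find
$$-r\,v'=\frac{(g+c)(v)}{1+\kappa}\qquad\text{on }\{v>0\}.$$
The right-hand side is locally Lipschitz in $v\in(0,1]$ and vanishes only at $v=1$. The nonconstant solution is thus unique up to dilation. As $V/(1+\kappa)$ is a radial extremal of height $1$, it is that solution. □

### 4.2 Dual formulation

The dual problem of the decomposition model involves the distributions $\operatorname{div}^2\psi$ with $|\psi|\le1$ (see [5]). Theorem 1 gives the largest $\dot H^{-1}$ ball contained in this set. This is a sharp solvability result in $L^\infty$, of the kind studied for the divergence in [6].

**Corollary 1** *For every $z\in L^2(\mathbb R^2;\mathbb R^2)$ there is a symmetric matrix field $\psi$ such that*
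$$\operatorname{div}^2\psi=\operatorname{div}z,\qquad\|\psi\|_{L^\infty}\le\frac{\|z\|_{L^2}}{\sqrt{\pi(4+3\pi)}} .$$
*The constant cannot be lowered.*

*Proof.* By Theorem 1, the linear form $D^2v\mapsto-\int z\cdot\nabla v$, defined for $v\in C_c^\infty$, has norm at most $\|z\|_{L^2}/\sqrt S$ with respect to the $L^1$ norm. The Hahn–Banach theorem provides $\psi$.

For $z=\nabla V$, test any solution with the approximations of $V$ from Lemma 1. This gives $\|\psi\|_{L^\infty}\ge E(V)/TV^2(V)=\|z\|_{L^2}/\sqrt S$. □

### 4.3 The scale selected by the model

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and set
$$X(\Omega)=\{v\in\dot{BH}\ |\ \nabla v=0\text{ a.e. outside }\Omega\}.$$
This space relaxes the zero-gradient boundary condition that defines $BH_0(\Omega)$ in [5]. A crease along $\partial\Omega$ is allowed and is counted in $TV^2$.

Indeed, if $v\in BH(\Omega)$ and $\nabla v$ has zero trace, the extension of $\nabla v$ by zero is curl-free. So, up to a constant, $v$ extends to an element of $X(\Omega)$ with the same $TV^2$.

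For $v\in X(\Omega)$, Theorem 1 and the Cauchy–Schwarz inequality give
$$TV(v)\le\sqrt{\frac{|\{\nabla v\ne0\}|}{S}}\ TV^2(v).\tag{4.3}$$
In particular one may take $C_2=\sqrt{|\Omega|/S}$ for $BH_0(\Omega)$ in Lemma 1 of [5].

Given $u_d\in L^2(\Omega)$ and $\lambda,\mu>0$, consider
$$\min_{(u,v)\in BV(\Omega)\times X(\Omega)}\ \frac12\|u_d-u-v\|^2_{L^2(\Omega)}+\lambda\,TV(u)+\mu\,TV^2(v).\tag{$\mathcal P$}$$
Along a minimizing sequence, $v$ is supported in a fixed disc and is bounded in $H^1$. Then $u$ is bounded in $L^2\cap BV$, and a solution exists by lower semicontinuity.

To state the result, define
$$S_1=\pi R_0^2\,\frac{TV^2(V)^2}{TV(V)^2},\qquad TV(V)=\sqrt2\,\pi\int_0^{3\pi/4}e^{\varphi/2}\sqrt{\sin\varphi}\,(\sin\varphi+\cos\varphi)\,d\varphi .$$
Numerical evaluation of this integral gives $S_1\approx43.6$, to be compared with $S\approx42.2$.

**Theorem 3**

*i. For any data, every solution $(u,v)$ of $(\mathcal P)$ with $v\neq0$ satisfies*
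$$|\{\nabla v\ne0\}|\ \ge\ \pi(4+3\pi)\,(\mu/\lambda)^2 .$$
*In particular, if $|\Omega|<S(\mu/\lambda)^2$, then $v=0$ and $u$ is the Rudin–Osher–Fatemi solution.*

*ii. If $\Omega$ contains a disc of area larger than $S_1(\mu/\lambda)^2$, there are data for which every solution has $v\ne0$.*

*Proof.* i. Comparing $(u,v)$ with $(u+v,0)$ gives $\mu\,TV^2(v)\le\lambda\,TV(v)$. We conclude with (4.3).

ii. Let $\tilde V$ be the translate and dilate of $V$ whose support is the closure of that disc. The assumption means that $\lambda\,TV(\tilde V)>\mu\,TV^2(\tilde V)$.

Take $u_d=m\tilde V$, and suppose that $(u_m,0)$ is a solution for a sequence $m\to\infty$. Comparison with $(0,m\tilde V)$ gives
$$\frac m2\Big\|\tilde V-\frac{u_m}m\Big\|^2_{L^2(\Omega)}+\lambda\,TV\Big(\frac{u_m}m\Big)\le\mu\,TV^2(\tilde V).$$
So $u_m/m\to\tilde V$ in $L^2$. Lower semicontinuity yields $\lambda\,TV(\tilde V)\le\mu\,TV^2(\tilde V)$, a contradiction. □

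## 5 Conclusion

In the plane, the constant $\pi(4+3\pi)$ and the profile (2.3) play for $TV^2$ the role that $4\pi$ and the disc play for $TV$. For the inf-convolution model with zero-gradient boundary condition, they give a quantitative meaning to the ratio $\mu/\lambda$: the gradient of a nontrivial smooth component occupies at least the area of a disc of radius $\sqrt{4+3\pi}\,\mu/\lambda$.

The optimal constant in this area bound lies between $S$ and $S_1$, and we have not determined it. Theorem 3 does not cover the Neumann condition. The proof of Theorem 1 relies on the turning of plane curves and on the Frobenius norm, and we make no claim in higher dimensions or for other matrix norms.
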